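# Gradient Noise Unlocks High Frequencies in Two-Block Fourier Multi-Component Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Fourier multi-component and multi-layer neural network (FMMNN) freezes the frequencies of all its sines and has no scale parameter. High frequencies can therefore arise only through composition. We prove that stochastic gradient descent (SGD) creates them. We consider two wide blocks, uniform inputs in fixed dimension $d$, zero initial output, and weight decay on the output block only. With a small step and strong label noise, SGD ascends the log-determinant of the feature kernel. For a fully nonlinear first block of polylogarithmic rank, a volume identity forces this kernel to concentrate near the diagonal. Every $k$-Lipschitz target is then learned to accuracy $\varepsilon$ in $\mathrm{poly}(k/\varepsilon)$ steps. If the first block is nearly linear and starts at a large constant scale, no noise has to be added. Above an explicit constant step size, and under a boundary condition on the labels, one pass followed by an output refit attains the minimax Lipschitz rate $n^{-1/(d+2)}$ up to logarithms. From either initialization, population gradient descent with the same or smaller steps needs time exponential in $k$ on some targets.

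**Keywords:** low-rank structures, spectral bias, feature learning, implicit regularization, nonparametric regression

## 1 Introduction

Whether a network can represent an oscillatory function and whether training finds that representation are different questions. Zhang, Zhao, Zhong and Zhou (2025) introduced FMMNNs, in which each block is a trainable linear combination of frozen random sines. They proved approximation theorems with freely chosen weights. They also observed that training from a low-frequency initialization fits highly oscillatory targets, and left the analysis of the dynamics open.

Linearization cannot explain this observation. The initial features are analytic, so fitting frequency $k$ with them requires coefficients exponential in $k$. The hidden map must stretch the domain by a factor of about $k$, in every direction, without laying distant inputs on top of each other. The population gradient may give it only an exponentially weak reason to do so.

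We show that gradient noise supplies the force. Sine features have essentially constant norm, so the trace of their kernel is fixed. Noise in the output block therefore flattens the spectrum of the kernel, which pushes hidden points apart. Our contributions, all for two blocks, are as follows.

- First, we identify the objective that label-noise SGD follows and solve the resulting nonlinear feature-learning problem. With strong label noise, SGD learns every Lipschitz target in polynomial time from a unit-scale start. Both blocks are trained throughout with one step size (Theorem 2.1).
- Next, for a nearly linear first block and a large enough constant step, we show that sampling noise suffices. After $n$ steps the bandwidth is $n^{1/(d+2)}$ up to logarithms, the optimal value for Lipschitz regression (Theorem 2.2).
- Finally, we show that removing the noise makes the same training exponentially slow (Theorem 2.3).

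Section 2 gives the model, the results and related work. Section 3 concludes. The proofs are in the appendices.

## 2 The Potential of Gradient Noise

### 2.1 Structure and Training of the Network

Let $X=[-\frac12,\frac12]^d$. Samples $(x_s,t_s)$ are independent, with $x_s$ uniform on $X$ and $|t_s|\le1$. The target $f(x)=\mathbb E[t\mid x]$ is continuous, with modulus of continuity $\omega_f$. The network of width $N$ and rank $R$ is
$$\phi=h\circ y,\qquad y(x)=A\sigma(x)\in\mathbb R^R,\qquad h(z)=\langle a,\psi(z)\rangle,$$
where
$$\sigma_i(x)=\sqrt{2/N}\,\sin\big(\delta(u_i\cdot x+b_i)\big),\qquad \psi_i(z)=\sqrt{2/N}\,\sin(w_i\cdot z+b_i'),\qquad 1\le i\le N.$$
The frozen weights are independent, with $(u_i,b_i)\sim\mathcal N(0,\frac12I_{d+1})$, $w_i\sim\mathcal N(0,I_R)$ and $b_i'$ uniform on $[0,2\pi]$. The number $\delta>0$ is also frozen. We omit outer biases.

Training starts from $a_0=0$ and a matrix $A_0$ with independent centered Gaussian entries. With residual $r_s=\phi_s(x_s)-t_s$, step $\eta$ and decay $\gamma$, SGD on the squared loss reads
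$$a_{s+1}=(1-\gamma)a_s-\eta r_s\psi(y_s(x_s)),\qquad A_{s+1}=A_s-\eta r_s\nabla h_s(y_s(x_s))\,\sigma(x_s)^{\mathsf T}.\tag{1}$$

### 2.2 Learning Capability

The first theorem allows any fixed $\delta$, so the hidden map is fully nonlinear.

**Theorem 2.1.** *Fix $d$, $\delta>0$, $\lambda\in(0,1]$ and $p\in(0,1)$. There is $C$ such that the following holds whenever*
$$T\ge C,\qquad C(\log T)^d\le R\le T,\qquad N\ge T^C,\qquad 0<\eta\le T^{-C}.$$
*Put $\Omega=T^{1/(d+2)}$, $\alpha=\eta^{2/3}$, $\ell=\lceil\eta^{-3/2}\rceil$ and $J=\lceil T/(\ell\eta^2)\rceil$. Let the entries of $A_0$ have variance $1/R$. Replace each label by $\alpha t_s+\xi_s$, where the $\xi_s$ are independent uniform signs.*

*Draw $j$ uniformly from $\{0,\dots,J-1\}$. Run (1) for $j\ell$ steps with $\gamma=\eta\lambda$, then for $\ell$ steps with $\gamma=\eta/T^2$. Let $\hat f$ be the average of $\phi_s/\alpha$ over the last $\ell$ steps. With probability at least $1-p$, the map $y=y_{j\ell}$ is $\Omega(\log T)^C$-Lipschitz,*
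$$\iint_{X^2} e^{-|y(x)-y(x')|^2}|x-x'|^2\,dx\,dx'\le(\log T)^C\,\Omega^{-d-2},\tag{2}$$
*and*
$$\|\hat f-f\|_{L^2(X)}\le C\,\omega_f\big((\log T)^C/\Omega\big)+\Omega^{-1/8}.$$

Thus a $k$-Lipschitz target, $k\ge1$, is learned to accuracy $\varepsilon$ with width and number of steps polynomial in $k/\varepsilon$, and rank $O(\log^d(k/\varepsilon))$. Up to logarithms, (2) is the value attained by the ideal map $x\mapsto\Omega x$.

*Remark.* The proof uses only the two properties of $\sigma$ in Lemma A.1(a). So $\sigma$ may be replaced by any fixed frozen stack of sine blocks that embeds $X$, with $C$ depending on the stack.

The second theorem uses the labels as given. We assume that
$$v(x):=\mathbb E[t^2\mid x]=v_0+v_1(x),\qquad v_0\text{ is constant},\qquad v_1=0\text{ within distance }\rho_0\text{ of }\partial X.\tag{3}$$
This covers all $\pm1$ labels. It also covers targets supported away from $\partial X$, either noiseless or with noise of constant variance.

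**Theorem 2.2.** *Fix $d$, $R\ge d$, $\eta>0$, $\gamma\in(0,1]$, $\rho_0,\mu>0$ and $p\in(0,1)$. There is $C$ with the following property. Assume (3) and*
$$\eta\Big(v_0+2\int_Xv_1\Big)\ge2^{d/2+1}(2-\gamma)\big(\|f\|_{L^2(X)}^2+\mu\big).\tag{4}$$
*Let the entries of $A_0$ have variance $\Omega_0^2/\delta^2$, and suppose that*
$$\Omega:=(\delta^2n)^{1/(d+2)}\ge\Omega_0\ge C,\qquad n\ge C,\qquad\delta^2\log n\le1/C,\qquad N\ge Cn^2\log n.$$
*Run (1) for $n$ steps. Then freeze $A$, run $n$ more steps with step $1/4$ and no decay, and let $\hat f$ be the average of $\phi_s$ over those steps. With probability at least $1-p$,*
$$C^{-1}\Omega|x-x'|\le|y_n(x)-y_n(x')|\le C\Omega|x-x'|\quad\text{on }X,$$
$$\|\hat f-f\|_{L^2(X)}\le C\omega_f(1/\Omega)+C(\log n)^d/\Omega.$$

*Remark.* If $v_1\ge0$, then (4) holds for every target once $\eta\ge2^{d/2+3}$ and $\mathbb Et^2\ge\mu$. For $\delta^2=1/(C\log n)$ and Lipschitz $f$, the error is $O(n^{-1/(d+2)}\log^{d+1}n)$. This is the minimax rate of Stone (1982) up to the logarithm. We do not claim adaptation to higher smoothness.

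### 2.3 Optimization Without Noise

Population gradient descent replaces the two sample gradients in (1) by their expectations.

**Theorem 2.3.** *For each $k\ge1$ there is a $Ck$-Lipschitz function $f_k$, supported in $[-\frac14,\frac14]^d$, with $|f_k|\le1$ and $\|f_k\|_{L^2(X)}\ge c$, that has the following property. Take the network, the initialization and the step $\eta$ of Theorem 2.1, or of Theorem 2.2 with $\Omega_0$ fixed. With probability at least $1-p$:*

1. *Population gradient descent on the target $\alpha f_k$, with any $\alpha\in(0,1]$ and any schedule $\eta_s\in[0,\eta]$, $\gamma_s\in[0,1]$, satisfies $\sup_X|\phi_s|\le C\alpha2^{-k}$ for all $s\le c2^k/\sqrt R$.*
2. *If $A=A_0$ and $\|\phi-f_k\|_{L^2(X)}\le\frac12\|f_k\|_{L^2(X)}$, then $|a|\ge c4^k$.*

*Here $c,C>0$ depend only on the fixed parameters.*

### 2.4 Related Work

Spectral bias is documented by Rahaman et al. (2019), and Ma and Belkin (2017) showed how little gradient descent can reach with a smooth kernel. The usual remedy is to set a frequency scale by hand (Tancik et al., 2020; Sitzmann et al., 2020; Zhang et al., 2025). Optimal rates for SGD with random features or tangent kernels (Carratino et al., 2018; Nitanda and Suzuki, 2021) assume that the target is well matched to a fixed kernel. Theorem 2.3 shows that this fails here.

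The closest mechanism is the implicit bias of label noise. Near an interpolating solution it decreases the trace of the Hessian (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022). In several models it promotes sparsity (HaoChen et al., 2021; Andriushchenko et al., 2023). Our dynamics run far from interpolation, the output-block trace is essentially constant, and the remaining term spreads the spectrum.

Abbe et al. (2021) separate SGD from large-batch descent using models built to simulate algorithms. An output refit after feature learning, as in Theorem 2.2, is common (Damian et al., 2022; Barzilai, 2026). Those two works move the hidden layer in a single step, whereas we follow it through polynomially many.

Several tools are borrowed. Lemma A.1(c) is the argument of Rahimi and Recht (2007). The volume bound resembles the elliptical potential lemma (Abbasi-Yadkori et al., 2011). Averaging through a Poisson equation follows Benveniste et al. (1990), and the analysis of the refit is in the style of Bach and Moulines (2013).

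## 3 Conclusion

In a two-block FMMNN, gradient noise performs the frequency scaling that is otherwise set by hand. Theorem 2.1 handles a nonlinear first block but needs strong label noise. Theorem 2.2 adds no noise but needs a nearly linear first block. We have not removed both restrictions at once, and we do not treat more than two trained blocks or adaptive optimizers.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- E. Abbe, P. Kamath, E. Malach, C. Sandon, N. Srebro. On the power of differentiable learning versus PAC and SQ learning. NeurIPS, 2021.
- M. Andriushchenko, A. Varre, L. Pillaud-Vivien, N. Flammarion. SGD with large step sizes learns sparse features. ICML, 2023.
- F. Bach, E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. NeurIPS, 2013.
- D. Barzilai. A distribution-free separation between learned and fixed features. arXiv:2610.25335, 2026.
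- A. Benveniste, M. Métivier, P. Priouret. *Adaptive Algorithms and Stochastic Approximations.* Springer, 1990.
- G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT, 2020.
- L. Carratino, A. Rudi, L. Rosasco. Learning with SGD and random features. NeurIPS, 2018.
- A. Damian, T. Ma, J. Lee. Label noise SGD provably prefers flat global minimizers. NeurIPS, 2021.
- A. Damian, J. Lee, M. Soltanolkotabi. Neural networks can learn representations with gradient descent. COLT, 2022.
- J. HaoChen, C. Wei, J. Lee, T. Ma. Shape matters: understanding the implicit bias of the noise covariance. COLT, 2021.
- Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.
- S. Ma, M. Belkin. Diving into the shallows: a computational perspective on large-scale shallow learning. NeurIPS, 2017.
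- A. Nitanda, T. Suzuki. Optimal rates for averaged stochastic gradient descent under neural tangent kernel regime. ICLR, 2021.
- N. Rahaman et al. On the spectral bias of neural networks. ICML, 2019.
- A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS, 2007.
- V. Sitzmann et al. Implicit neural representations with periodic activation functions. NeurIPS, 2020.
- C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1982.
- M. Tancik et al. Fourier features let networks learn high frequency functions in low dimensional domains. NeurIPS, 2020.
- S. Zhang, H. Zhao, Y. Zhong, H. Zhou. Fourier multi-component and multi-layer neural networks: unlocking high-frequency potential. arXiv:2502.18959, 2025.

## Appendix A: Proofs of Theorems 2.1–2.3

### A.1 Notations

- Constants $c,C$ depend only on the fixed parameters and may change between occurrences. The letter $L$ denotes a quantity $(\log T)^C$ and may also change.
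- "With high probability" (w.h.p.) means outside an event of probability at most $p/20$.
- Unmarked integrals are over $X$, and $\|\cdot\|_2$ is the $L^2(X)$ norm. We write $\Delta g=g(x)-g(x')$ and $\mathbb D=\{x\in\mathbb C^d:\max_i|x_i|<3\}$.
- Let $\kappa(z)=e^{-|z|^2/2}$. Given $y$, the operators $K$ and $K_N$ on $L^2(X)$ have kernels $\kappa(\Delta y)$ and $\langle\psi(y(x)),\psi(y(x'))\rangle$. We identify operators with their kernels.
- We put $P=K(K+\lambda)^{-1}$ and $P_N=K_N(K_N+\lambda)^{-1}$. By the resolvent identity, $K\mapsto P$ is $\lambda^{-1}$-Lipschitz in the Hilbert–Schmidt norm.
- Finally,
$$\Sigma=\int\psi(y)\psi(y)^{\mathsf T},\qquad\psi_f=\int f\,\psi(y),\qquad\mathcal J=(2\pi)^{-d/2}\det(\nabla y^{\mathsf T}\nabla y)^{1/2}.$$

We always condition on the events in the following lemma.

**Lemma A.1.** *The following hold w.h.p.*

*(a) $\sigma$ is holomorphic with $|\sigma|\le C$ on $\mathbb D$. For fixed $\delta$ and $N\ge C$, also $|\Delta\sigma|\ge c|\Delta x|$ on $X$.*

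*(b) $|\nabla\psi|\le C\sqrt R$ and $|\nabla^2\psi|\le CR$ on $\mathbb R^R$.*

*(c) Let $\zeta\le\frac12$, $r\ge1$ and $N\ge C\zeta^{-2}R^2\log(Rr/\zeta)$. Then $\langle\psi(z),\psi(z')\rangle-\kappa(z-z')$ and its gradient have norm at most $\zeta$ for $|z|,|z'|\le r$.*

*Proof.* The upper bounds in (a) and (b) follow from Markov's inequality for empirical moments of the frozen weights.

The map $N^{-1}\sum_i(u_i,b_i)\sin(\delta(u_i\cdot x+b_i))$ is a linear image of $\sigma(x)$ with bounded operator norm. By the law of large numbers it converges in $C^1(X)$ to $\frac\delta2e^{-\delta^2(1+|x|^2)/4}(x,1)$. This limit is bi-Lipschitz, because division by the last coordinate recovers $x$. This gives the lower bound in (a).

In (c), the value and each partial derivative are averages of centered, uniformly sub-Gaussian variables. Each exceeds $\zeta/(4\sqrt R)$ with probability at most $2e^{-cN\zeta^2/R}$. Take a union bound over a net of mesh $c\zeta/R$, which has at most $(CRr/\zeta)^{2R}$ points, and extend using (b). ∎

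### A.2 Ideas and Propositions for Proving Theorems 2.1 and 2.2

For Theorem 2.1, call $\ell$ consecutive steps a *round* and put $\tau=\ell\eta^2$. The output block equilibrates within a round. The first block then descends
$$\Phi(A)=\operatorname{tr}\Sigma-\lambda\log\det(I+\Sigma/\lambda).$$

**Proposition A.2.** *In the setting of Theorem 2.1, let $\gamma=\eta\lambda$, where $\lambda\in[T^{-2},1]$ may change deterministically between rounds. If a round takes $A$ to $A^+$, then*
$$\mathbb E\big\|A^+-A+\tfrac\tau4\nabla\Phi(A)\big\|_F\le T^C\eta^{2/3},\qquad\mathbb E\Big\|\frac1{\alpha\ell}\sum_s\phi_s-P_Nf\Big\|_2\le T^C\eta^{1/12}.$$
*The sum is over the round, $P_N$ is evaluated at $A$, and the exponent $C$ does not depend on how small $\eta$ is.*

For infinite width, the resulting update multiplies $A$ by a matrix that expands volume. This is the main point of the proof. Volume can grow only polynomially, while close encounters between distant inputs would make it grow exponentially.

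For a map $\tilde\sigma:X\to\mathbb R^D$ and $y=B\tilde\sigma$, define
$$G(B)=\tfrac14\iint P(x,x')K(x,x')\,\Delta\tilde\sigma\,\Delta\tilde\sigma^{\mathsf T},\qquad V(x)=\int K(x,x')^2|\Delta x|^2\,dx'.$$

**Proposition A.3.** *Let $\lambda$ be fixed, $D\le L$, $|\tilde\sigma|\le C$ and $|\Delta\tilde\sigma|\ge c|\Delta x|-1/T$. Suppose that $B_0$ has $D$ singular values in $[\frac12,2]$ and*
$$B_{j+1}=B_j\big(I+\tau G(B_j)\big)+\Xi_j,\qquad\sum_{j<J}\|\Xi_j\|_F\le\tfrac14.$$
*Then $J^{-1}\sum_{j<J}\int V_j\le L/T$ and $\max_j\|B_j\|_F\le L\Omega$.*

These two bounds make the learned kernel an approximate identity.

**Proposition A.4.** *Let $y$ be a polynomial map of degree at most $L$ into a space of dimension at most $L$. Suppose that $|\nabla y|+|\nabla^2y|\le L\Omega$ on $X$ and $\int V\le L/T$. Then*
$$\|K(f\mathcal J)-f\|_2\le C\omega_f(L/\Omega)+L\Omega^{-3/20},\qquad\langle f\mathcal J,K(f\mathcal J)\rangle\le L\Omega^d.$$

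For Theorem 2.2 the step is not small. Instead, each sample leaves a short-lived bump in $h$, and later samples rarely meet it.

Let $\mathcal H$ be the Hilbert space of square-integrable holomorphic functions on $\mathbb D$. Its norm controls the $C^2$ norm on the polydisc of radius 2. We have $\frac2N\sum_i(u_i,b_i)(u_i,b_i)^{\mathsf T}=I+O(N^{-1/2})$ w.h.p., and $N\ge\delta^{-2}$. Expanding the sines therefore gives, w.h.p.,
$$\sigma(x)^{\mathsf T}\sigma(x')=\delta^2\big(1+x\cdot x'+\delta e(x,x')\big),$$
where $x'\mapsto e(\cdot,x')\in\mathcal H$ is bounded and Lipschitz on $X$ with constant $C$. Hence we can write $y_s(x)=o_s+B_sx+\delta E_s(x)$, where $Z_s=(o_s,B_s,E_s)$ satisfies
$$Z_{s+1}=Z_s+\delta^2F_s\otimes m(x_s),\qquad F_s=-\eta r_s\nabla h_s(y_s(x_s)),\qquad m(x)=(1,x,e(\cdot,x)).\tag{5}$$
Initially, take $o_0+B_0x$ to be $A_0$ applied to $\sigma$ with each sine replaced by its argument. The rows of $(B_0,o_0)$ are then independent Gaussians with covariance $\Omega_0^2(I+O(N^{-1/2}))$. So w.h.p. the singular values of $B_0$ are comparable to $\Omega_0$, and $\|Z_0\|\le C\Omega_0$.

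Let $c_0,C_0,C_1$ be constants chosen later. For $\Lambda\ge\Omega_0$, call $y$ *$\Lambda$-regular* if
$$\tfrac12c_0\Lambda^2I\preceq B^{\mathsf T}B\preceq2C_0\Lambda^2I,\qquad\|Z\|\le2C_1\Lambda.$$
Put $\theta=C_1\delta+1/\Omega_0$, which we may take as small as we like. A regular map has $\nabla y=B+O(\theta\Lambda)$ and $\nabla^2y=O(\theta\Lambda)$. Hence $|\Delta y|\asymp\Lambda|\Delta x|$ on $[-1,1]^d$, and
$$\int e^{-|y(x)-z|^2/4}\,dx\le C\Lambda^{-d}\quad\text{for every }z\in\mathbb R^R.\tag{6}$$

With $y$ frozen and infinite width, the output block is $h=\kappa*\nu$ for a signed measure $\nu$. Writing $\beta=1-\gamma$, one step replaces $\nu$ by $\beta\nu$ plus an atom of mass $\eta(t-h(y(x)))$ at $y(x)$. Let $\Pi_y$ be the transition operator of this chain. Put $M=1+\|\nu\|_{TV}$ and
$$\Psi_y(\nu)=-\eta\int\big(h(y(x))-f(x)\big)\nabla h(y(x))\otimes m(x)\,dx.$$

**Proposition A.5.** *Assume (3) and (4). For $\Lambda$-regular $y$ and small $\theta$, we have $\Psi_y=\bar\Psi_y+\chi_y-\Pi_y\chi_y$, where $\bar\Psi_y$ does not depend on $\nu$. If $y'$ is also $\Lambda$-regular, then*
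$$\|\bar\Psi_y\|\le C\Lambda^{-d-1},\qquad\|\chi_y(\nu)\|\le C\Lambda^{-d}M^2,\qquad\|\chi_y(\nu)-\chi_{y'}(\nu)\|\le C\Lambda^{-d}M^2\sup_X|y-y'|.$$
*Write $B=UQ$ with $Q=(B^{\mathsf T}B)^{1/2}$. The $B$-component of $\bar\Psi_y$ is*
$$USQ^{-1}/\det Q+O(\theta\Lambda^{-d-1}),$$
*where $S$ is symmetric and $s_-I\preceq S\preceq s_+I$. The constants $s_\pm>0$ do not depend on $c_0,C_0,C_1$. The other constants do not depend on $C_1$.*

**Proposition A.6.** *In Theorem 2.2, suppose that $y_n$ is $\Lambda$-regular with $\Lambda\asymp\Omega$ and that $|a_n|\le C$. Then, w.h.p. over the frozen weights, the refit satisfies*
$$\mathbb E\|\hat f-f\|_2^2\le C\omega_f(1/\Omega)^2+C(\log n)^{2d}\Omega^{-2}.$$

### A.3 Detailed Proofs Based on Propositions

**Proof of Theorem 2.1.** Let $A_j$ denote the first-block weights after $j$ rounds with the fixed $\lambda$. Since $J\le2T\eta^{-1/2}$, Proposition A.2 and Markov's inequality show that w.h.p.
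$$A_{j+1}=A_j-\tfrac\tau4\nabla\Phi(A_j)$$
up to errors of total Frobenius norm at most $\frac18$.

The operators $\Sigma$ and $K_N$ have the same nonzero eigenvalues, so $d\Phi=\langle P_N,dK_N\rangle_{HS}$. Since $\|P_N\|_{HS}\le2/\lambda$, we get $\|\nabla\Phi\|_F\le C\sqrt R$ and $\|A_j-A_0\|_F\le CT^2$.

Next we reduce the dimension. The Taylor coefficients $\sigma^{(\mathbf k)}$ of $\sigma$ satisfy $|\sigma^{(\mathbf k)}|\le C3^{-|\mathbf k|}$ and $\mathbb E|A_0\sigma^{(\mathbf k)}|\le|\sigma^{(\mathbf k)}|$. So for some $q=O(\log T)$, w.h.p.
$$\sum_{|\mathbf k|>q}\big(|\sigma^{(\mathbf k)}|+|A_0\sigma^{(\mathbf k)}|\big)\le T^{-9}.$$
Let $\tilde\sigma$ be the Taylor polynomial of degree $q$. Its $C^2(X)$ norm is bounded, and its coefficients span a space of dimension $D\le(q+1)^d$. Let $B_j$ be the restriction of $A_j$ to this space. Then $A_j\sigma-B_j\tilde\sigma=O(T^{-7})$ in $C^1(X)$. Since $R\ge CD$, the Gaussian matrix $B_0$ has its singular values in $[\frac12,2]$ w.h.p.

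Apply Lemma A.1(c) with $r=T^3$ and $\zeta=T^{-6}$. It gives
$$-\nabla\Phi(A_j)=\iint P(x,x')\,\kappa(\Delta y)\,\Delta y\,\Delta\sigma^{\mathsf T}+O(T^{-6}).$$
The integral is Lipschitz in $(y,\sigma)$ for the supremum norm, with a constant independent of $R$ and $N$. Replacing $(y,\sigma)$ by $(B_j\tilde\sigma,\tilde\sigma)$ turns it into $4B_jG(B_j)$, with a further error $O(T^{-7})$. Thus Proposition A.3 applies.

By Markov's inequality, the random index $j$ satisfies $\int V_j\le L/T$ w.h.p. Together with $\|B_j\|_F\le L\Omega$, this proves (2) and the Lipschitz bound, and Proposition A.4 applies to $B_j\tilde\sigma$.

In the final round the ridge parameter is $T^{-2}$. The function $Pf$ minimizes the ridge objective, so comparison with $K(f\mathcal J)$ gives
$$\|Pf-f\|_2^2\le\|K(f\mathcal J)-f\|_2^2+T^{-2}\langle f\mathcal J,K(f\mathcal J)\rangle.$$
Also $\|P_Nf-Pf\|_2\le CT^{-4}$, and $\|\hat f-P_Nf\|_2\le1/T$ w.h.p. by Proposition A.2. Since $L\Omega^{-3/20}=o(\Omega^{-1/8})$, the theorem follows. ∎

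**Proof of Theorem 2.2.** Let $\rho>0$ be a small constant and put $\Lambda_j^2=(1+\rho)^j\Omega_0^2$. We divide time into stages and show that stage $j$ starts with
$$c_0\Lambda_j^2I\preceq B^{\mathsf T}B\preceq C_0\Lambda_j^2I,\qquad\|Z\|\le C_1\Lambda_j.\tag{7}$$
Choose $c_0\le s_-$ and $C_0\ge3s_+$ so that the first condition holds w.h.p. at $j=0$.

Write $\Lambda=\Lambda_j$, and let $B=UQ$ at the start of the stage. The stage has length $n_j=\lceil\rho\Lambda^2\delta^{-2}\det Q\rceil$. By Proposition A.5, the total drift $\delta^2\sum_s\|\bar\Psi_{y_s}\|$ over regular steps is at most $C_2\rho\Lambda$, where $C_2\ge1$ does not depend on $\rho$ or $C_1$.

Stop the whole process if $Z$ moves more than $2C_2\rho\Lambda$ within a stage. For small $\rho$, the map is $\Lambda$-regular before this happens. Choose $C_1\ge6C_2$ so that the second condition in (7) also holds w.h.p. at $j=0$. The parameter $\theta$ is made small last.

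Stage lengths grow geometrically. Thus at most $C\log n$ stages start by time $n$, and each has $\Lambda\le C\Omega$. We use Lemma A.1(c) with $r=n^2$ and $\zeta=1/n\le C\delta^2\Lambda^{-d-2}$.

*Step 1: moments.* We have $a_s=\int\psi\,d\nu_s$, where $\nu_{s+1}$ is $\beta\nu_s$ plus an atom of mass $-\eta r_s$ at $y_s(x_s)$. Let $\mathbb E_s$ denote conditional expectation at time $s$. By (6) and Minkowski's inequality,
$$(\mathbb E_sr_s^4)^{1/4}\le1+C\Lambda^{-d/4}M_s.$$
For large $\Omega_0$ this gives $\mathbb E_sM_{s+1}^4\le(1-\gamma/2)M_s^4+C$.

Set $M_s=0$ after stopping. Then $\mathbb EM_s^4\le C$ at every deterministic time. Each stage length is known when the stage starts, so iterating the same inequality gives this bound at every fixed offset within a stage as well. Moreover $M_{s+1}\le CM_s$, and (6) gives
$$\mathbb E_s|F_s|^i\le C\Lambda^{-d}M_s^{2i},\qquad i=1,2.$$

*Step 2: fluctuations.* Insert the decomposition of Proposition A.5 into (5) and sum by parts. The partial sums of $F_s\otimes m(x_s)-\bar\Psi_{y_s}$ within a stage, up to stopping, split into four contributions.

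- There are two martingales, with increments $F_s\otimes m(x_s)$ and $\chi_{y_s}(\nu_{s+1})$ minus their conditional means. Their variances are at most $Cn_j\Lambda^{-d}$.
- There are two endpoint values of $\chi$. The square of their maximum has mean at most $Cn_j\Lambda^{-2d}$.
- Finite width changes the two conditional means by $O(\zeta M_s^2)$. These errors have total mean at most $Cn_j\zeta$.
- The terms $\chi_{y_{s+1}}(\nu_{s+1})-\chi_{y_s}(\nu_{s+1})$ occur only with both maps regular. Each is at most $C\delta^2\Lambda^{-d}|F_s|M_s^2$, so their total mean is at most $Cn_j\delta^2\Lambda^{-2d}$.

Multiply by $\delta^2$ and use $n_j\le C\Lambda^{d+2}/\delta^2$. By Doob's inequality, the maxima of the first two contributions have $L^2$ norm at most $C\delta\Lambda$. The last two have mean at most $C\delta^2\Lambda$. Hence, outside an event of probability $C\rho^{-4}\delta^2$, the increment of $Z$ stays within $\rho^2\Lambda$ of $\delta^2\sum_s\bar\Psi_{y_s}$ throughout the stage. In that case no stopping occurs.

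*Step 3: growth.* During the stage, $U_s=U+O(\rho)$ and $Q_s=Q+O(\rho\Lambda)$. Let $\bar S$ be the average of $S$ over the stage. The final matrix is
$$U\big(Q+\rho\Lambda^2\bar SQ^{-1}\big)+O\big((\rho+\theta)\rho\Lambda\big).$$
The product of $Q+\rho\Lambda^2\bar SQ^{-1}$ with its transpose is $Q^2+2\rho\Lambda^2\bar S+O(\rho^2\Lambda^2)$. By Weyl's inequalities, for small $\rho$ and $\theta$ each squared singular value increases by an amount in $[s_-\rho\Lambda^2,3s_+\rho\Lambda^2]$. Also $C_1+2C_2\rho\le C_1\sqrt{1+\rho}$. This proves (7) for $j+1$.

The total failure probability over all stages is $O(\delta^2\log n)$. Summing the stage lengths shows that time $n$ falls in a stage with $\Lambda\asymp\Omega$, which gives the bi-Lipschitz bound. Step 1 gives $|a_n|\le C$ w.h.p. Proposition A.6 and Markov's inequality finish the proof. ∎

**Proof of Theorem 2.3.** For $|x_1|\le\frac14$ write $4x_1=\cos\vartheta$ with $\vartheta\in[0,\pi]$, and put
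$$f_k(x)=\sin^2\vartheta\,\sin\big((k+3)\vartheta\big)\prod_{i\ge2}(1-4|x_i|)_+.$$
Put $f_k=0$ elsewhere. The stated size and Lipschitz bounds follow by direct calculation. If $g$ is a polynomial of degree less than $k$, then $g(\cos\vartheta)\sin^3\vartheta$ is a sine polynomial of degree less than $k+3$. So $f_k$ is orthogonal, in the variable $x_1$, to all polynomials of degree less than $k$.

Consider matrices with $\|A-A_0\|_F\le c_1/\sqrt R$, where $c_1$ is small. The Taylor coefficients of $y_0$ satisfy $\sum_{\mathbf k}2^{|\mathbf k|}|y_0^{(\mathbf k)}|\le C$ w.h.p. On the polydisc of radius 2,
$$|\psi(y)|^2\le\frac2N\sum_i\exp\Big(2|w_i|/\sqrt R+2\sum_{\mathbf k}2^{|\mathbf k|}|w_i\cdot y_0^{(\mathbf k)}|\Big).$$
By the Cauchy–Schwarz and Jensen inequalities, the right side has mean at most $C$, uniformly in $R$. It is therefore bounded w.h.p. Expanding $\psi(y)$ in powers of $x_1$ now gives $|\psi_{f_k}|\le C4^{-k}$. Part 2 follows, since its hypothesis implies $\langle a,\psi_{f_k}\rangle\ge c$.

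These matrices also satisfy $\eta\|\Sigma\|\le1$. In the first setting this holds because $\|\Sigma\|\le2$. In the second, $\|\Sigma(A_0)\|\le C\Omega_0^{-d}+1/n$ by (6), and $\Sigma$ is Lipschitz in $A$. The population update
$$a_{s+1}=(1-\gamma_s-\eta_s\Sigma)a_s+\eta_s\alpha\psi_{f_k}$$
thus gives $|a_s|\le C\alpha s4^{-k}$. Summing the updates of $A$ gives $\|A_s-A_0\|_F\le C\sqrt R\,s^24^{-k}$. By induction both bounds persist for $s\le c2^k/\sqrt R$, which proves part 1. ∎

## Appendix B: Proofs of Propositions in Section A.2

### B.1 Proof of Proposition A.2

In this proof $O(\cdot)$ hides a fixed power of $T$, and matrices carry the Frobenius norm. By Lemma A.1(b), the maps $\Sigma$, $\nabla_A\Sigma$ and $\psi_f$ are bounded and Lipschitz in $A$ with such constants.

*Sizes.* Write $a_{s+1}=g+\eta\xi_s\psi$, where $|g|\le(1-\eta\lambda)|a_s|+2\eta\alpha$ and $\xi_s$ is independent of $g$ and $\psi$. Averaging over the sign gives $\mathbb E_\xi|a_{s+1}|^4\le(|g|^2+6\eta^2)^2$. By convexity,
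$$\|a_{s+1}\|_{L^4}^2\le(1-\eta\lambda)\|a_s\|_{L^4}^2+4\eta\alpha^2/\lambda+6\eta^2.$$
Thus $\|a_s\|_{L^4}=O(\eta^{1/2})$ at all times.

The increment of $A$ is a martingale difference of size $O(\eta^{3/2})$ plus
$$-\tfrac\eta2\nabla_A\langle a_s,\Sigma a_s\rangle+O(\eta\alpha|a_s|).\tag{8}$$
Expression (8) has size $O(\eta^2)$. Both sizes are in $L^2$. Hence $\|A_s-A\|_{L^2}=O(\eta^{1/2})$ during the round. In what follows, $\Sigma$ and $\psi_f$ are evaluated at the initial matrix $A$, and errors are measured in $L^1$.

*First moment.* We have
$$a_{s+1}-a_s=-\eta(\Sigma+\lambda)a_s+\eta\alpha\psi_f+O(\eta^2),$$
up to a martingale difference of $L^2$ size $O(\eta)$. Sum over the round and divide by $\eta\ell$. The endpoints contribute $O(\eta)$ and the martingale contributes $O(\eta^{3/4})$. Therefore
$$\frac1\ell\sum_sa_s=\alpha(\Sigma+\lambda)^{-1}\psi_f+O(\eta^{3/4}).$$
Moreover, $\phi_s=\langle a_s,\psi(A\sigma)\rangle+O(\eta)$ and $\langle(\Sigma+\lambda)^{-1}\psi_f,\psi(A\sigma)\rangle=P_Nf$. Dividing by $\alpha$ proves the second claim.

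*Second moment.* Put $\mathcal L(S)=(\Sigma+\lambda)S+S(\Sigma+\lambda)$, so that $\|\mathcal L^{-1}\|\le1/(2\lambda)$. Since $\xi_s^2=1$,
$$a_{s+1}a_{s+1}^{\mathsf T}-a_sa_s^{\mathsf T}=-\eta\mathcal L(a_sa_s^{\mathsf T})+\eta^2\Sigma+O(\eta^{13/6}),$$
up to a martingale difference of $L^2$ size $O(\eta^{3/2})$. The dominant error is the signal term $\eta\alpha|a_s|$. Sum and divide by $\eta\ell$ again. The endpoints contribute $O(\eta^{3/2})$ and the martingale contributes $O(\eta^{5/4})$. Hence
$$\frac1\ell\sum_sa_sa_s^{\mathsf T}=\frac\eta2\,\Sigma(\Sigma+\lambda)^{-1}+O(\eta^{7/6}).$$

Insert this into the sum of (8), and use $d\Phi=\operatorname{tr}[\Sigma(\Sigma+\lambda)^{-1}d\Sigma]$. The result is $-\frac\tau4\nabla\Phi(A)+O(\eta^{2/3})$. The martingale part of $A^+-A$ is $O(\eta^{3/4})$. ∎

### B.2 Proof of Proposition A.3

We first show that
$$\frac\lambda{16}H\preceq G\preceq\frac1{4\lambda}H,\qquad\text{where}\quad H=\iint K(x,x')^2\,\Delta\tilde\sigma\,\Delta\tilde\sigma^{\mathsf T}.\tag{9}$$
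Fix $w\in\mathbb R^D$ and let $W$ be multiplication by $w\cdot\tilde\sigma$. Comparing kernels gives
$$4w^{\mathsf T}Gw=\langle[W,P],[W,K]\rangle_{HS},\qquad w^{\mathsf T}Hw=\|[W,K]\|_{HS}^2.$$
Take an orthonormal eigenbasis of $K$, with eigenvalues $k_i\in[0,1]$. Then
$$\langle[W,P],[W,K]\rangle_{HS}=\sum_{i,l}W_{il}^2(k_i-k_l)^2\frac\lambda{(k_i+\lambda)(k_l+\lambda)}.$$
The last factor lies in $[\lambda/4,1/\lambda]$, and omitting it gives $\|[W,K]\|_{HS}^2$. This proves (9).

In particular, $0\preceq\tau G_j\preceq I$, where $G_j=G(B_j)$. Multiplication by $I+\tau G_j$ cannot decrease the least singular value, so all singular values of all $B_j$ are at least $\frac14$. Next,
$$\|B(I+\tau G)\|_F^2\le\|B\|_F^2+3\tau\operatorname{tr}(BGB^{\mathsf T}).$$
By (9) and induction,
$$\max_j\|B_j\|_F\le\tfrac14+\Big(4D+C\tau\sum_{j<J}\iint K_j(x,x')^2|\Delta y_j|^2\Big)^{1/2}.\tag{10}$$
The integrand is at most 1, so $\|B_j\|_F\le CT$.

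Now put $\operatorname{vol}B=\det(B^{\mathsf T}B)^{1/2}$. We have the identity
$$\operatorname{vol}\big(B(I+\tau G)\big)=\operatorname{vol}B\cdot\det(I+\tau G).$$
Adding $\Xi_j$ changes $\log\operatorname{vol}$ by at most $4D\|\Xi_j\|_F$. Since $\log\det(I+\tau G_j)\ge\frac\tau2\operatorname{tr}G_j$, telescoping gives
$$\tau\sum_{j<J}\operatorname{tr}G_j\le CD\log T.$$
By (9) and the assumption on $\tilde\sigma$, we have $\operatorname{tr}G_j\ge c\int V_j-CT^{-2}$. Thus $\tau\sum_j\int V_j\le L$. As $\tau J\asymp T$, this is the first claim.

For the second claim, use the pointwise bound $K^2|\Delta y|^2\le2K^2\log T+1/T$. Splitting at $|\Delta x|=1/\Omega$ gives
$$\iint K_j(x,x')^2\le C\Omega^{-d}+\Omega^2\int V_j.$$
Since $T\Omega^{-d}=\Omega^2$, inequality (10) yields $\|B_j\|_F\le L\Omega$. ∎

### B.3 Proof of Proposition A.4

*An area bound.* By the Cauchy–Binet formula, $\mathcal J$ is at most the sum of the absolute values of the $d\times d$ minors of $\nabla y$. There are at most $L$ of them. By Bézout's theorem, each associated polynomial map into $\mathbb R^d$ has at most $L$ nondegenerate preimages of any point. The area formula therefore gives
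$$\int_{\{x':\,|\Delta y|\le r\}}\mathcal J(x')\,dx'\le Lr^d\quad\text{for all }x\in X,\ r>0.$$
Take $r=3\sqrt{\log T}$, outside of which $K\le T^{-4}$. Since $\mathcal J\le L\Omega^d$, we obtain $K\mathcal J\le L$ pointwise. This implies the second claim. By the Cauchy–Schwarz inequality, for every $g(x,x')$ with $|g|\le C$ we also obtain
$$\Big(\int K(x,x')|g|\,\mathcal J(x')\,dx'\Big)^2\le L\Omega^d\int K(x,x')^2g^2\,dx'+T^{-2}.\tag{11}$$

*Most points are stretched in every direction.* Call $x$ good if $V(x)\le\Omega^{-d-1.7}$ and $\operatorname{dist}(x,\partial X)\ge\Omega^{-1/2}$. The other points have measure at most $L\Omega^{-0.3}$.

Fix $\Omega'=L\Omega$ bounding both derivatives of $y$. At a good point, let $s$ be the least singular value of $\nabla y(x)$, and put $l=\min(1/s,\Omega'^{-1/2})$. Consider the box centered at $x$ with length $cl$ in the weakest direction and $c/\Omega'$ in the others. It lies in $X$, and $|\Delta y|\le1$ on it. Hence $V(x)\ge cl^3\Omega'^{1-d}$, so $l\le L\Omega^{-0.9}$. For large $T$ this forces $s\ge\Omega^{0.9}/L$.

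*Normalization.* At a good point and for $|\Delta x|\le\Omega^{-3/4}$,
$$\Delta y=\nabla y(x)\Delta x+O(L\Omega^{-1/2}),\qquad\mathcal J(x')=\mathcal J(x)\big(1+O(L\Omega^{-0.65})\big).$$
Since $s\Omega^{-3/4}\ge\Omega^{0.15}/L$, the Gaussian tail is negligible. This ball therefore contributes $1+O(L\Omega^{-1/2})$ to $K\mathcal J(x)$.

For the complement of the ball, apply (11) to its indicator, which is at most $\Omega^{3/4}|\Delta x|$. The squared $L^2$ norm of its contribution is at most
$$L\Omega^{d+3/2}\int V+T^{-2}\le L\Omega^{-1/2}.$$
On the remaining points we use $K\mathcal J\le L$. Altogether, $\|K\mathcal J-1\|_2\le L\Omega^{-0.15}$.

*Conclusion.* For every $r>0$ we have $|\Delta f|\le\omega_f(r)(1+|\Delta x|/r)$. Applying (11) with $g=|\Delta x|$ gives
$$\|K(f\mathcal J)-f\,K\mathcal J\|_2\le\omega_f(r)\Big(\|K\mathcal J\|_2+\frac L{r\Omega}\Big).$$
Choose $r=L/\Omega$ and add the normalization error. ∎

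### B.4 Proof of Proposition A.5

*The corrector.* Consider Hilbert-space-valued functionals
$$\chi(\nu)=\int\chi_1\,d\nu+\iint\chi_2\,d\nu\,d\nu,$$
with $\chi_2$ symmetric. We norm the coefficients either in the supremum norm $C_b$ or in $C_b^1$.

Expanding one step of the chain gives $\Pi_y\chi=\text{constant}+\mathcal T_y\chi$, where
$$(\mathcal T_y\chi)_2=\beta^2\chi_2+\cdots,\qquad(\mathcal T_y\chi)_1=\beta\chi_1+2\beta\eta\int\chi_2(\cdot,y(x))f(x)\,dx+\cdots.$$
Every omitted term contains a factor $h(y(x))$, and hence a Gaussian integrated over $x$. By (6), the omitted terms have operator norm $O(\Lambda^{-d})$ in both norms. So $I-\mathcal T_y$ is a small perturbation of an invertible triangular operator, and its inverse is bounded.

The functional $\Psi_y$ has this form, with $C_b^1$ norm $O(\Lambda^{-d})$ by (6). Put $\chi_y=(I-\mathcal T_y)^{-1}\Psi_y$. This gives the decomposition and the bound on $\chi_y$.

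Let $\epsilon=\sup_X|y-y'|$. If $\epsilon\le1$, the mean value theorem and (6) give
$$\|\Psi_y-\Psi_{y'}\|_{C_b}\le C\epsilon\Lambda^{-d},\qquad\|(\mathcal T_y-\mathcal T_{y'})\chi\|_{C_b}\le C\epsilon\|\chi\|_{C_b^1}.$$
The resolvent identity then gives the bound on $\chi_y-\chi_{y'}$. If $\epsilon>1$, that bound follows from the bound on $\chi_y$.

*Stationary moments.* Start the frozen chain at $\nu=0$, and identify measures on $y(X)$ with measures on $X$. As in Step 1 of the proof of Theorem 2.2, $\mathbb EM_s^2$ is bounded. By telescoping, $\bar\Psi_y$ is the Cesàro limit of $\mathbb E\Psi_y(\nu_s)$.

The mean density satisfies $\bar\nu_{s+1}=(\beta-\eta K)\bar\nu_s+\eta f$. By (6) it converges uniformly to $\bar\nu=(\eta/\gamma)g$, where
$$g=f-K\bar\nu=f+O(\Lambda^{-d}).$$
Put $g_s=f-K\bar\nu_s$. The covariance, a measure on $X^2$, satisfies
$$\Gamma_{s+1}=\beta^2\Gamma_s-\beta\eta(K\otimes I+I\otimes K)\Gamma_s+\eta^2\big(\operatorname{diag}\hat v_s-g_s\otimes g_s\big).$$
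Here $\operatorname{diag}\hat v_s$ is the measure on the diagonal with density
$$\hat v_s=v-2fK\bar\nu_s+(K\bar\nu_s)^2+\big((K\otimes K)\Gamma_s\big)(x,x).$$
Norm $\Gamma$ by the supremum of the two marginal densities of $|\Gamma|$. By (6), the recursion is a contraction in this norm. Its limit is
$$\Gamma=\frac{\eta^2}{1-\beta^2}(\operatorname{diag}v-f\otimes f)+O(\Lambda^{-d}).\tag{12}$$

*The averaged force.* Separate the mean from the covariance, and symmetrize the mean term in $(x,x')$. This gives
$$\bar\Psi_y=-\frac{\eta^2}{2\gamma}\iint g(x)g(x')\,\kappa(\Delta y)\,\Delta y\otimes\Delta m+\iint\mathcal I\,d\Gamma,$$
where, with $\bar y=(y(x_1)+y(x_2))/2$,
$$\mathcal I(x_1,x_2)=\eta\,e^{-|y(x_1)-y(x_2)|^2/4}\int e^{-|y(x)-\bar y|^2}\,(y(x)-\bar y)\otimes m(x)\,dx.$$
At the midpoint $\bar x=(x_1+x_2)/2$,
$$y(x)-\bar y=\nabla y(\bar x)(x-\bar x)+O\big(\theta\Lambda(|x-\bar x|^2+|x_1-x_2|^2)\big).$$
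Replace $y(x)-\bar y$ by its linear part, $m(x)$ by $m(\bar x)$, and $X$ by $\mathbb R^d$. The resulting integral vanishes because its integrand is odd. The errors of the three replacements give
$$\|\mathcal I(x_1,x_2)\|\le C\Lambda^{-d}e^{-c\Lambda^2|x_1-x_2|^2}\Big(\Lambda^{-1}+e^{-c\Lambda^2\operatorname{dist}(x_1,\partial X)^2}\Big).$$
Consequently, the term $f\otimes f$ and the remainder in (12) each contribute $O(\Lambda^{-2d-1})$.

It remains to treat $\operatorname{diag}v$. Its $v_0$ part can be symmetrized. In its $v_1$ part, write $m(x)=\Delta m+m(x')$. On the support of $v_1$, the same linearization gives $\int\kappa(\Delta y)^2\Delta y\,dx=O(\theta\Lambda^{-d-1})$. Therefore
$$\bar\Psi_y=\iint\Big[\frac{\eta^3\big(v_0/2+v_1(x')\big)}{\gamma(2-\gamma)}\kappa(\Delta y)^2-\frac{\eta^2}{2\gamma}f(x)f(x')\kappa(\Delta y)\Big]\Delta y\otimes\Delta m+O(\theta\Lambda^{-d-1}).$$
Since $m$ is Lipschitz, $\|\bar\Psi_y\|\le C\Lambda^{-d-1}$.

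*Positivity.* In the $B$-component, $\Delta m=\Delta x$. Replacing $\Delta y$ by $B\Delta x$ costs $O(\theta\Lambda^{-d-1})$. This gives the stated formula with
$$S=\det Q\iint[\cdots]\,(Q\Delta x)(Q\Delta x)^{\mathsf T},$$
where $[\cdots]$ is the bracket above, evaluated at $B\Delta x$.

Evaluate the quadratic form of $S$ on a unit vector. The first term of the bracket contributes
$$\frac{\eta^3\pi^{d/2}}{4\gamma(2-\gamma)}\Big(v_0+2\int v_1\Big)+O(1/\Lambda).$$
Using $2|f(x)f(x')|\le f(x)^2+f(x')^2$, the second contributes at most $\frac{\eta^2}{2\gamma}(2\pi)^{d/2}\|f\|_2^2$ in absolute value. By (4), the total is at least $\frac{\eta^2}{2\gamma}(2\pi)^{d/2}\mu-O(1/\Lambda)$. For small $\theta$, this gives both bounds on $S$. ∎

### B.5 Proof of Proposition A.6

*A comparator.* Extend $f$ to $[-1,1]^d$ by nearest-point projection onto $X$. Put
$$a^*=\int_{[-1,1]^d}f\mathcal J\,\psi(y),\qquad\phi^*=\langle a^*,\psi(y)\rangle.$$
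Linearizing the regular map $y$ at $x\in X$ gives $\int_{[-1,1]^d}\kappa(\Delta y)\mathcal J(x')\,dx'=1+O(1/\Omega)$. The finite-width error is $O(\Omega^d/n)=O(\Omega^{-2})$. Hence
$$\|\phi^*-f\|_2\le C\omega_f(1/\Omega)+C/\Omega,\qquad|a^*|^2\le C\Omega^d.$$

*A pointwise bound.* On the polydisc of radius $1/\Omega$ about $x\in X$ we have $|\operatorname{Im}y|\le C$. The average $N^{-1}\sum_ie^{C|w_i|}$ is bounded w.h.p., so every $\phi=\langle a,\psi(y)\rangle$ is bounded there by $C|a|$.

Take a cube in $X$ of side $1/(4\Omega)$ containing $x$. On it, $\phi$ is within $|a|/n$ of a polynomial of degree $O(\log n)$. Nikolskii's inequality says that a polynomial of degree $q\ge1$ on a cube has squared supremum at most $Cq^{2d}$ times its mean square. It follows that
$$\phi(x)^2\le H_*\big(\|\phi\|_2^2+|a|^2/n\big),\qquad H_*=C\Omega^d(\log n)^{2d}.$$
Equivalently, $\langle\psi,(\Sigma+1/n)^{-1}\psi\rangle\le H_*$ for $\psi=\psi(y(x))$.

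*Averaged SGD.* Restart the clock and put $e_s=a_s-a^*$. Expanding the square, and using $|\psi|^2\le2$, gives
$$\mathbb E_s|e_{s+1}|^2\le|e_s|^2-\tfrac18\|\phi_s-f\|_2^2+C.$$
Thus $n^{-1}\sum_s\mathbb Er_s^2\le C$. Moreover,
$$e_{s+1}=(I-\Sigma/4)e_s+\tfrac14\psi_{f-\phi^*}+\tfrac14\epsilon_s,$$
where $\epsilon_s$ is a martingale difference with conditional covariance at most $\mathbb E_s[r_s^2\psi\psi^{\mathsf T}]$.

Solve this linear recursion and average over $s<n$. Then $\|\hat f-\phi^*\|_2=|\Sigma^{1/2}\bar e|$, and the spectral theorem bounds its three parts.

- The initial condition contributes at most $2|e_0|/\sqrt n$.
- The constant forcing contributes at most $\|f-\phi^*\|_2$.
- The noise contributes $n^{-1}\sum_s\Sigma^{1/2}q_s(\Sigma)\epsilon_s$, where $0\le q_s(u)\le\min(1/u,n/4)$. Since $uq_s(u)^2\le2/(u+1/n)$, its mean square is at most $CH_*/n$.

Adding these bounds and using $\Omega^d/n\le\Omega^{-2}$ completes the proof. ∎
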